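\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\begin{document}

\title{How singular must a random attribute be to erase the influence graph of a smooth diffusion?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Summary}. In the dynamical model of Commenges and G\'egout-Petit, a system can be enlarged by attributes, which are random variables known at time zero. We show that such an enlargement can remove every influence. Consider a diffusion on a finite time interval, with independent unit noises, a fixed starting point and a smooth drift with bounded derivatives. We construct an attribute given which the components are independent and still have a Doob-Meyer decomposition with Brownian martingales. We then determine how singular the new drift $\lambda$ must be. Let $\gamma\ge0$. The integral $\int|\lambda_t|^2\log^{-\gamma}(e+|\lambda_t|)\,dt$ can be made almost surely finite for every $\gamma$ if the original drift is a gradient. If the drift is a gradient plus pairwise terms, but not a gradient, this is possible exactly for $\gamma>1$. In all other cases it is possible exactly for $\gamma>2$. The lower bounds hold path by path and need no moment assumption.\vspace{3mm}

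\noindent{\em Keywords}: Attributes; causal influence; conditional independence; diffusions; Doob-Meyer decomposition; enlargement of filtrations; local independence; random effects.

\section{Introduction}

Processes may be dependent because they act on each other, or because they share a fixed characteristic of the subject. The problem of separating these explanations goes back at least to Bates and Neyman (1952); see also Heckman (1981). Aalen (1987) expressed the first explanation through the Doob-Meyer decomposition. Commenges and G\'egout-Petit (2007), hereafter CG, placed both in one framework. For them a system consists of a state process and of time-fixed attributes, and influence is read from the decomposition of the state in a filtration that contains the attributes. They call an influence causal if it is present in a sufficiently rich system. They also observe (section 5.2) that a joint model with correlated random effects has a graph with no edge, in contrast with a mechanistic model.

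The graphs of local independence have since been studied in depth, also with hidden components (Didelez, 2008; Mogensen and Hansen, 2020; Boeken and Mooij, 2026). Pennig, Mogensen and Kilbertus (2026) use instruments to handle a confounding process. We ask a different question. Can the law of the state be such that some influence must remain, whatever attribute is added?

Conditional independence alone is easy to obtain, by taking the whole trajectory as the attribute (Suppes and Zanotti, 1981). But this destroys the martingale part, and influence is then undefined. Jacod (1985) showed that semi-martingales are preserved when the attribute satisfies an absolute continuity condition. The least information carried by a variable that makes two others independent is the common information of Wyner (1975). For Gaussian vectors it is $\frac12\sum_i\log\{(1+\rho_i)/(1-\rho_i)\}$, where the $\rho_i$ are the canonical correlations (see Sula and Gastpar, 2019). A drift of finite expected energy gives finite entropy (F\"ollmer, 1985), so non-summable canonical correlations exclude such a drift. This is the closest obstruction known to us. It is Gaussian, it concerns an expectation, and it leaves open whether a Doob-Meyer decomposition can survive.

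We settle the question for diffusions with unit noises, a fixed start and a smooth drift with bounded derivatives. All influences can always be erased inside the class of processes used by CG. The cost is a singular drift, and we find its exact integrability on the logarithmic scale below $L^2$. There are three regimes, and the most singular one corresponds to effect modification by a third component.

Section 2 gives the definitions and the two theorems. The attribute is constructed in section 3 and the lower bounds are proved in section 4. Section 5 returns to descriptive and mechanistic models. Two proofs are placed in appendices.

\section{Attributes that erase influence}

\subsection{Notations}

Let $m\ge2$, and let $\bX=(X_1,\ldots,X_m)$ solve, under the probability $P$,
\begin{equation}\label{sde}
d\bX_t=b(\bX_t)\,dt+dW_t,\qquad \bX_0=0,\qquad 0\le t\le1,
\end{equation}
where $W$ is a standard Brownian motion in $\R^m$. Other finite horizons and fixed starting points reduce to this case by scaling and translation. We assume throughout:

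\medskip
{\bf H} The drift $b$ is $C^\infty$, and each of its partial derivatives of order at least one is bounded.
\medskip

Linear drifts satisfy {\bf H}. We write $J_{kj}=\partial_jb_k$ for the Jacobian and
$$\omega_{jk}=\partial_jb_k-\partial_kb_j$$
for the curl. Let $(\X_t)$ and $(\X_{jt})$ be the filtrations of $\bX$ and $X_j$. All filtrations are augmented in the usual way. Let $\mu$ be the Wiener measure on $C([0,1],\R^m)$. The law of $\bX$ is $e^{\Phi}\mu$, where
$$\Phi=\int_0^1\langle b(\bX_t),d\bX_t\rangle-\frac12\int_0^1|b(\bX_t)|^2dt .$$
For $\gamma\ge0$ and a scalar or vector function $\lambda$ we put
$$\En_\gamma(\lambda)=\int_0^1\frac{|\lambda_t|^2}{\log^\gamma(e+|\lambda_t|)}\,dt .$$
The intervals of level $n$ are the intervals $[i2^{-n},(i+1)2^{-n})\subset[0,1)$. They form the set $\DD_n$ and have length $h_n=2^{-n}$. The left and right halves of $I$ are $I^-$ and $I^+$, and $\Delta_I$ denotes the increment over $I$. The constant $C$ may change from line to line.

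\subsection{Erasing attributes}

\begin{Definition}[Erasing attribute]
A real random variable $A$, possibly defined on an extension of the probability space, is an erasing attribute for $\bX$ if:
\begin{itemize}
\item[{\bf E1}] in the filtration $\FF_t=\sigma(A)\vee\X_t$ we have $\bX=\Lambda+B$, where $B$ is an $(\FF_t)$-Brownian motion and $\Lambda_t=\int_0^t\lambda_s\,ds$ with $\int_0^1|\lambda_s|\,ds<\infty$ a.s.;
\item[{\bf E2}] $X_1,\ldots,X_m$ are independent conditionally on $A$.
\end{itemize}
\end{Definition}

A variable in any standard Borel space can be coded by a real number, so we may use such variables as attributes. By {\bf E1} the martingales are orthogonal and have deterministic brackets. The system $(A,\bX)$ is therefore in the class $\mathcal D$ of CG. In this class, $X_j$ does not directly influence $X_k$ if $\Lambda_k$ is predictable for the filtration generated by $A$ and the components other than $X_j$. The next lemma is essentially the first half of their Lemma 4.

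\begin{Lemma}[Empty graph]\label{empty}
If $A$ is erasing, then $\Lambda_k$ and $B_k$ are adapted to $(\sigma(A)\vee\X_{kt})$ for every $k$. Hence the influence graph of $(A,\bX)$ has no edge between distinct components.
\end{Lemma}

\noindent{\bf Proof.} A semi-martingale remains one in any smaller filtration to which it is adapted (Stricker, 1977). So $X_k$ has a continuous decomposition in $(\sigma(A)\vee\X_{kt})$. By {\bf E2}, local martingales of this filtration are $(\FF_t)$-local martingales. The two decompositions coincide by uniqueness.\qed

\subsection{The three regimes}

\begin{Definition}[Pairwise drift]
The drift $b$ is pairwise if $\partial_l\omega_{jk}\equiv0$ whenever $j,k,l$ are distinct.
\end{Definition}

Equivalently, $b_k(x)=\partial_kU(x)+\sum_{j\ne k}b_{kj}(x_j,x_k)$ for some smooth functions $U$ and $b_{kj}$. To obtain this form, take $b_{kj}=\int_0^{x_j}\omega_{jk}(y,x_k)\,dy$ for $j<k$ and $b_{kj}=0$ for $j>k$; what remains of $b$ has zero curl. Linear drifts are pairwise, and so are all drifts when $m=2$.

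\begin{Theorem}[Exact thresholds]\label{main}
Assume {\bf H} and let $\gamma\ge0$. An erasing attribute for the diffusion (\ref{sde}) with $\En_\gamma(\lambda)<\infty$ almost surely exists
\begin{itemize}
\item[(i)] for every $\gamma$, if $b$ is a gradient;
\item[(ii)] if and only if $\gamma>1$, if $b$ is pairwise and is not a gradient;
\item[(iii)] if and only if $\gamma>2$, if $b$ is not pairwise.
\end{itemize}
In particular there is always an erasing attribute whose drift is almost surely in $L^p[0,1]$ for all $p<2$.
\end{Theorem}

Since $\bX_t$ has a positive density for $t>0$, the necessity in (ii) and (iii) follows from a statement about individual paths.

\begin{Theorem}[Pathwise lower bounds]\label{lower}
Assume {\bf H}, let $A$ be an erasing attribute for (\ref{sde}) and let $j\ne k$. Almost surely:
\begin{itemize}
\item[(a)] if $\En_1(\lambda_j)+\En_1(\lambda_k)<\infty$, then $\omega_{jk}(\bX_t)=0$ for all $t$;
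\item[(b)] if $\En_2(\lambda_j)+\En_2(\lambda_k)<\infty$, then $\partial_l\omega_{jk}(\bX_t)=0$ for all $t$ and all $l\notin\{j,k\}$.
\end{itemize}
\end{Theorem}

\section{Construction of an erasing attribute}

We draw $A$ given $\bX$, with a likelihood that cancels the factor $e^\Phi$. Auxiliary variables of this kind are familiar from Edwards and Sokal (1988), and Beskos and Roberts (2005) represent the likelihood of a scalar diffusion by a Poisson process. Here there are infinitely many time scales to cancel, and the difficulty is to keep {\bf E1}.

Fix $\eps\in(0,1/4)$, with $\gamma>1+2\eps$ in case (ii) and $\gamma>2+3\eps$ in case (iii).

\subsection{Dyadic expansion of the likelihood}

For a dyadic interval $I=[s,s+h)$ put
$$\xi=\sqrt{2/h}\;\Delta_{I^-}\bX,\qquad \eta=\sqrt{2/h}\;\Delta_{I^+}\bX,\qquad Z_I=(\bX_s,\xi,\eta)\in\R^{3m}.$$
Let $r=3+\lceil2/\eps\rceil$. A {\em term of size} $\kappa$ is a function $G(Z_I)$, where $G$ is smooth and all its derivatives of order $0$ to $6m$ are bounded in absolute value by $\kappa(1+|z|)^r$.

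With $b$ and $J$ evaluated at the left end point $\bX_s$ of each interval, define
\begin{align*}
L_n&=\sum_{I\in\DD_n}\Big\{\langle b,\Delta_I\bX\rangle-\frac{h_n}2|b|^2\Big\},\\
\Phi_n&=L_n+\frac12\sum_{I\in\DD_n}\big\{\langle J\Delta_I\bX,\Delta_I\bX\rangle-h_n\,\mathrm{tr}J\big\}.
\end{align*}
The measure $e^{L_n}\mu$ is the law of the Euler scheme, so it is a probability.

\begin{Lemma}[Dyadic expansion]\label{dyadic}
We have $e^{\Phi_n}\to e^\Phi$ in $L^1(\mu)$. Moreover $\Phi_{n+1}-\Phi_n=\sum_{I\in\DD_n}T_I$, where
\begin{equation}\label{TI}
T_I=\frac{h_n}4\sum_{j\ne k}\omega_{jk}(\bX_s)\,\xi_j\eta_k+\mbox{a term of size }Ch_n^{3/2}.
\end{equation}
\end{Lemma}

\noindent{\bf Proof.} Write $h=h_n$ and $\Delta^\pm=\Delta_{I^\pm}\bX$. Expand at $\bX_s$ the coefficients evaluated at the midpoint. The part of order $h$ in $T_I$ is
$$\langle J\Delta^-,\Delta^+\rangle-\tfrac12\langle J\Delta^-,\Delta^+\rangle-\tfrac12\langle J\Delta^+,\Delta^-\rangle,$$
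which is the sum in (\ref{TI}). By {\bf H}, the integral remainders of Taylor's formula and their derivatives in $Z_I$ are bounded by $Ch^{3/2}(1+|Z_I|)^3$.

Under $\mu$, $L_n\to\Phi$ and $\Phi_n-L_n\to0$ in $L^2$. By Scheff\'e's lemma it remains to show that $\limsup\int e^{\Phi_n}d\mu\le1$. Under $e^{L_n}\mu$ we have $\Delta_I\bX=hb+\sqrt h\,\zeta_I$, with independent standard normal vectors $\zeta_I$. Thus $\Phi_n-L_n=V+V'$, where
$$V=\frac h2\sum_I\{\langle J\zeta_I,\zeta_I\rangle-\mathrm{tr}J\},\qquad |V'|\le C\sqrt h\,\Big(1+\max_s|\bX_s|^2+h\sum_I|\zeta_I|^2\Big).$$
Successive conditioning gives $\E e^{2V}\le e^{Ch}$ for small $h$. By Gronwall's lemma, the last bracket has an exponential moment bounded uniformly in $n$, so $\E e^{2V'}\to1$. The Cauchy-Schwarz inequality concludes.\qed

\subsection{Cancelling a small term}

A {\em channel} is a conditional law for an attribute given the path $x$, with density $k(a|x)$ relative to a reference probability that does not depend on $x$. Its {\em cost} at $x$ is its relative entropy with respect to the reference. It {\em cancels} a functional $F$ if
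$$k(a|x)=e^{-F(x)}\prod_{j=1}^mk_j(a,x_j)$$
for some non-negative functions $k_j$. If $\bX$ has a law proportional to $e^F\mu$, its components are then independent given the attribute. Channels used independently cancel the sum of their functionals, and their costs add.

\begin{Lemma}[Small terms]\label{small}
A term $G(Z_I)$ of size $\kappa$ is cancelled by a channel of cost at most $C\kappa(1+|Z_I|)^C$, where $C$ depends only on $m$ and $r$.
\end{Lemma}

The proof is in Appendix A. The remainders in (\ref{TI}) have summable sizes, so this lemma can deal with them. The main terms contribute a size of order one at every level and need another channel.

\subsection{The attribute}

The attribute is a pair $A=(A^1,A^2)$. Given $\bX$, the first part $A^1$ is a Poisson process of marks $\alpha$ with intensity $z_\alpha(\bX)\,\pi(d\alpha)$. A mark contains an interval $I_\alpha=[s,s+h_n)$ of level $n\ge1$, an ordered pair $j\ne k$, and some further data.

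Let $\psi$ be smooth and even, with $0\le\psi\le1$, $\psi=1$ on $[-1,1]$ and $\psi=0$ outside $[-2,2]$. Put
$$R_n=n^\eps,\qquad \chi_n(y)=\frac{y\,\psi(y/R_n)}{4R_n}.$$
Then $\chi_n$ is odd, $|\chi_n|\le1/2$ and $|\chi_n'|\le C/R_n$.

\medskip
\noindent{\em Case (i).} There are no marks: $\pi=0$.

\medskip
\noindent{\em Case (ii).} The function $\omega_{jk}(x_j,x_k)\psi(x_j/R_n)\psi(x_k/R_n)$ and its derivatives up to order four have $L^1(\R^2)$ norm at most $CR_n^2$. By Fourier inversion it equals $\int c_\theta(x_j)c'_\theta(x_k)\,M(d\theta)$. Here $c_\theta$ and $c'_\theta$ are cosines of affine functions, and $M$ is a positive measure of mass at most $CR_n^2$. The further data are $\theta$ and a sign $\sigma$. For each $(I,j,k)$, the measure $\pi$ is $4h_nR_n^2M(d\theta)$ times the uniform law of $\sigma$, and
$$z_\alpha=\{1+\sigma c_\theta(X_{js})\chi_n(\xi_j)\}\{1+\sigma c'_\theta(X_{ks})\chi_n(\eta_k)\}.$$

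\medskip
\noindent{\em Case (iii).} Let $\delta_n=\delta_1n^{-1-3\eps}$, with $\delta_1>0$ so small that $\delta_1|\omega_{jk}|\le1/2$ for all pairs. The further data are two signs $\sigma,\sigma'$. For each $(I,j,k)$, the measure $\pi$ is $4h_nR_n^2/\delta_n$ times their uniform law, and
$$z_\alpha=\{1+\sigma\chi_n(\xi_j)\}\{1+\sigma'\chi_n(\eta_k)\}\{1+\sigma\sigma'\delta_n\omega_{jk}(\bX_s)\}.$$

In both cases $0<z_\alpha<4$. The mass $\pi_n$ of $\pi$ at level $n$ is spread evenly over $\DD_n$, and
\begin{equation}\label{mass}
\pi_n\le Cn^{4\eps}\ \mbox{ in case (ii)},\qquad \pi_n\le Cn^{1+5\eps}\ \mbox{ in case (iii)}.
\end{equation}
Let $T'_I$ be the integral of $z_\alpha-1$ for $\pi$ over the marks with $I_\alpha=I$. Averaging over the signs shows that $T'_I$ is the sum in (\ref{TI}) with cut-off factors $\psi(\cdot/R_n)$ inserted. These factors equal one unless $|Z_I|\ge R_n$, and then $1\le n^{-2}|Z_I|^{2/\eps}$. Hence in all three cases
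\begin{equation}\label{diff}
T_I-T'_I\ \mbox{ is a term of size }\ Ch_n(h_n^{1/2}+n^{-2}).
\end{equation}

Let $\Pi$ be the Poisson law of intensity $\pi$. The marks of $A^1$ of level less than $N$ have, relative to $\Pi$, the density
\begin{equation}\label{poisson}
\exp\Big(-\sum_{1\le n<N}\sum_{I\in\DD_n}T'_I\Big)\prod_\alpha z_\alpha .
\end{equation}
Each of the first two factors of $z_\alpha$ depends on a single component. The third factor in case (iii) does not, and must be cancelled in turn.

To do so, fix $(j,k)$ and $i\ge0$. Consider the marks of $A^1$ with this pair and with level $2^i\le n<2^{i+1}$. Let $\Theta_i^{jk}$ be the sum of the logarithms of their third factors. Let $S_i$ be the signed measure that puts mass $\sigma\sigma'\delta_n$ at the left end point of $I_\alpha$ for each of them. Then $\Theta_i^{jk}$ is $\int\omega_{jk}(\bX_s)S_i(ds)$ plus, for each mark, a term of size $C\delta_n^2$. Binary expansion of the end points gives the finite sum
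\begin{equation}\label{chain}
\int\omega_{jk}(\bX_s)S_i(ds)=\omega_{jk}(0)S_i([0,1))+\sum_{I=[s,s+h)}S_i(I^+)\{\omega_{jk}(\bX_{s+h/2})-\omega_{jk}(\bX_s)\}.
\end{equation}
Given $A^1$, the first summand is constant, and the summand for $I$ is a term of size $C\sqrt h\,|S_i(I^+)|$. In cases (i) and (ii) we put $\Theta_i^{jk}=0$.

The {\em small terms} are $\Phi_1$, the differences $T_I-T'_I$, and the terms into which the $\Theta_i^{jk}$ have just been split. Given $(\bX,A^1)$, we apply the channel of Lemma \ref{small} independently to each small term. The outputs form $A^2$.

Let $\tilde Q$ be the law of $(A^1,\bX)$ when $\bX$ has law $\mu$. It is equivalent to their law under $P$.

\begin{Lemma}[Finite cost]\label{cost}
Almost surely, the total cost of $A^2$ is finite and $\sum_i|\Theta_i^{jk}|<\infty$.
\end{Lemma}

\noindent{\bf Proof.} We work under $\tilde Q$ and show that $\sum\kappa(1+|Z_I|)^p<\infty$ a.s. for every $p$, the sum being over the small terms. Every moment of $Z_I$ is bounded uniformly in $I$. So the terms (\ref{diff}) contribute a finite expectation. So do the terms of size $C\delta_n^2$, because $\pi_n\delta_n^2\le Cn^{-1-\eps}$.

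For (\ref{chain}), let $K$ be a right half or $[0,1)$. The left end point of $I_\alpha$ lies in $K$ if and only if $I_\alpha\subset K$. We claim that
\begin{equation}\label{S}
\E|S_i(K)|\le C\min\big(|K|\,4^i,\ |K|^{1/2}2^{-i\eps/2}\big).
\end{equation}
The first bound follows from $\pi_n\delta_n\le Cn^{2\eps}$. For the second, the variance of $S_i(K)$ given $\bX$ is at most $C|K|2^{-i\eps}$, and its conditional mean is
$$\sum_{2^i\le n<2^{i+1}}\ \sum_{I\in\DD_n,\,I\subset K}4h_nR_n^2\{\chi_n(\xi_j)\chi_n(\eta_k)+\delta_n\omega_{jk}(\bX_s)\}.$$
The part containing $\delta_n$ is at most $C|K|2^{-i\eps}$ in absolute value. At each level the other part is a sum of martingale differences, with $L^2$ norm at most $CR_n^2(h_n|K|)^{1/2}$. This proves (\ref{S}).

By the Borel-Cantelli lemma, $\max_{I\in\DD_n}|Z_I|=O(n+1)$ a.s. By (\ref{S}),
\begin{align*}
\E\sum_n(n+1)^p\sum_{I\in\DD_n}h_n^{1/2}|S_i(I^+)|
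&\le C\sum_n(n+1)^p\min(2^{-n/2}4^i,2^{-i\eps/2})\\
&\le C(i+1)^{p+1}2^{-i\eps/2},
\end{align*}
which is summable in $i$. This proves the first assertion. The second follows by taking $p=r$ and using (\ref{S}) with $K=[0,1)$.\qed

\subsection{Conditional independence}

Let $N$ be a power of two. Let $A_N$ consist of the marks of level less than $N$, together with the outputs of the channels for $\Phi_1$, for the $T_I-T'_I$ of level less than $N$, and for the $\Theta_i^{jk}$ with $2^i<N$. By (\ref{poisson}) and Lemma \ref{dyadic}, the channel $A_N$ cancels $\Phi_N$.

Let $P_N$ be the joint law obtained with the same channels when $\bX$ has law proportional to $e^{\Phi_N}\mu$. Under $P_N$ the components are independent given $A_N$. By Lemma \ref{dyadic}, $P_N\to P$ in total variation. For bounded $F_1,\ldots,F_m$ it follows that
$$\E\Big|\E\Big[\prod_jF_j(X_j)\Big|A_N\Big]-\prod_j\E[F_j(X_j)|A_N]\Big|\le C\|P-P_N\|\to0 .$$
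The $\sigma$-fields $\sigma(A_N)$ increase to $\sigma(A)$, so martingale convergence gives {\bf E2}.

\subsection{The Doob-Meyer decomposition}

We compare $P$ with a model in which the marks are drawn first, and each mark gives the path a short push.

\medskip
\noindent{\em The pushes.} Under $\mu$, each of the first two factors of $z_\alpha$ is the final value of a martingale that starts at one and stays above $1/2$. The first martingale moves only on $I_\alpha^-$ and the second only on $I_\alpha^+$. By the Clark-Ocone formula their integrands are bounded by $C/(R_n\sqrt{h_n})$. The product of the two factors is therefore
$$\exp\Big(\int\langle\beta_\alpha,d\bX\rangle-\frac12\int|\beta_\alpha|^2dt\Big),\qquad|\beta_\alpha|\le a_n1_{I_\alpha},\qquad a_n=\frac C{R_n\sqrt{h_n}},$$
for an adapted process $\beta_\alpha$. Let $\bar\beta$ be the sum of $a_n1_{I_\alpha}$ over the marks of $A^1$. It depends on $A^1$ only. Under $\Pi$, $\E\bar\beta_t=\sum_n\pi_nh_na_n<\infty$. Moreover
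$$\frac{\bar\beta_t}{\log^{\gamma/2}(e+\bar\beta_t)}\le\sum_\alpha\frac{a_n1_{I_\alpha}(t)}{\log^{\gamma/2}(e+a_n)} .$$
The second moment of this Poisson sum gives
\begin{equation}\label{energy}
\E_\Pi\,\En_\gamma(\bar\beta)\le C\sum_n\pi_nR_n^{-2}n^{-\gamma}+\Big(\sum_n\pi_nh_na_n\Big)^2<\infty .
\end{equation}
Indeed, by (\ref{mass}) the first summand is $O(n^{2\eps-\gamma})$ in case (ii) and $O(n^{1+3\eps-\gamma})$ in case (iii).

\medskip
\noindent{\em The comparison model.} Let $N$ again be a power of two. Under $Q_N$, let $A^1$ have law $\Pi$. Given $A^1$, let $\bX$ have the Girsanov law whose drift is the sum of the $\beta_\alpha$ over the marks of level less than $N$. These drifts are all bounded by $\bar\beta$, so the $Q_N$ are tight. (The space of $A^1$ is the product over the levels of the spaces of finite configurations.) Let $Q$ be a weak limit point.

If $s<t$ and $F\ge0$ is a bounded continuous function of $A^1$ and of the path up to $s$, then
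$$\big|\E_{Q_N}[F\,(X_{jt}-X_{js})]\big|\le\E_{Q_N}\Big[F\int_s^t\bar\beta_u\,du\Big].$$
This inequality passes to $Q$. On the left the increments are uniformly integrable. On the right the law of $A^1$ is fixed, and $\int_s^t\bar\beta$ can be approximated in $L^1(\Pi)$ by bounded continuous functions. So $\int_0^t\bar\beta\pm X_{jt}$ are $Q$-submartingales for $(\sigma(A^1)\vee\X_t)$. By the Doob-Meyer theorem, $X_j$ is under $Q$ a continuous local martingale plus the integral of a drift bounded by $\bar\beta$.

\medskip
\noindent{\em Absolute continuity.} Under $\tilde Q_N$, let $\bX$ and the marks of level less than $N$ be distributed as under $\tilde Q$, and draw the other marks independently from $\Pi$. Then $\tilde Q_N\to\tilde Q$ weakly. By (\ref{poisson}), the density $D_N=d\tilde Q_N/dQ_N$ satisfies
$$\log D_N=-\sum_{1\le n<N}\sum_{I\in\DD_n}T'_I+\sum_{j\ne k}\sum_{2^i<N}\Theta_i^{jk}+\sum_{\{\alpha,\alpha'\}}\int\langle\beta_\alpha,\beta_{\alpha'}\rangle\,dt .$$
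The last sum is over pairs of distinct points of $A^1$ of level less than $N$.

All three parts are bounded in $\tilde Q$-probability. Level $n$ of the first is a sum of martingale differences with $L^2$ norm at most $CR_n^2h_n^{1/2}$. The second converges by Lemma \ref{cost}. The third has $L^1$ norm at most $C(\sum_n\pi_nh_na_n)^2$, by the formula for Poisson factorial moments.

Now $D_N$ has the same law under $\tilde Q_N$ and $\tilde Q$. Splitting according to whether $D_N\le y$ and passing to the limit, we get
$$\E_{\tilde Q}F\le y\,\E_QF+\sup_N\tilde Q(D_N>y)$$
for all $y>0$ and all continuous $F$ with values in $[0,1]$. This extends to Borel $F$. Letting $y\to\infty$ shows that $\tilde Q\ll Q$.

Extend $Q$ by drawing $A^2$, given $A^1$ and independently of $\bX$, from the product of the reference laws of its channels. This does not change the decomposition of $\bX$. Finite relative entropy implies absolute continuity, so Lemma \ref{cost} gives $P\ll Q$ for the laws of $(A,\bX)$.

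\medskip
\noindent{\em Conclusion.} Let $Y$ be the density process of $P$ relative to $Q$ in $(\FF_t)$. By Girsanov's theorem for absolutely continuous measures (Jacod and Shiryaev, 1987, Theorem III.3.11), $X_j$ is a $P$-semi-martingale. Its finite variation part gains the term $\int Y_-^{-1}d\langle X_j,Y^c\rangle$, where $Y^c$ is the continuous martingale part of $Y$. Under $P$ we have $\inf_tY_t>0$ and $\langle X_j,X_k\rangle_t=t1_{\{j=k\}}$ a.s. By the Kunita-Watanabe inequality, the added term therefore has a derivative in $L^2[0,1]$. By L\'evy's theorem the martingale part is a Brownian motion.

Thus {\bf E1} holds, and $|\lambda_j|$ is bounded by $\bar\beta$ plus a square integrable function. By (\ref{energy}) and $P\ll Q$, we have $\En_\gamma(\lambda)<\infty$ a.s. This proves the existence statements of Theorem \ref{main}.\qed

\section{Lower bounds}

\subsection{The area swept by the drift}

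Let $f=1_{[0,1/2)}-1_{[1/2,1)}$, and let $f_I$ be its copy on $I$ with unit $L^2$ norm, the Haar function. Put $g_I=(f_{I^+}-f_{I^-})/\sqrt2$. Each of the families $(f_I)$ and $(g_I)$ is orthonormal, and
\begin{equation}\label{loop}
\int f_I=\int g_I=\int f_Ig_I=0,\qquad\iint_{s<t}f_I(s)g_I(t)\,ds\,dt=\frac{|I|}8 .
\end{equation}
So the primitives of $f_I$ and $g_I$ trace a closed loop of area $|I|/8$.

\begin{Lemma}[Haar energies]\label{haar}
Let $\ell$ be a real function with $\int_0^1|\ell|\le D$ and $\En_\gamma(\ell)\le D$. Then
$$\sum_{n\ge0}(n+1)^{-\gamma}\sum_{I\in\DD_n}\Big(\int f_I\ell\Big)^2\le C(D,\gamma).$$
\end{Lemma}

\noindent{\bf Proof.} Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(y)=\log^{-\gamma}(e+|y|)$. It is convex and $\Psi(y)\le Cy^2\log^{-\gamma}(e+|y|)$. Let $\ell_n$ be the function obtained by averaging $\ell$ over each interval of $\DD_n$, so that $|\ell_n|\le D2^n$. In Taylor's formula the first order term integrates to zero, hence
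$$\int\Psi(\ell_{n+1})-\int\Psi(\ell_n)\ge\tfrac12\log^{-\gamma}(e+D2^{n+1})\int(\ell_{n+1}-\ell_n)^2 .$$
The last integral is $\sum_{I\in\DD_n}(\int f_I\ell)^2$. Sum over $n$ and use $\int\Psi(\ell_n)\le\int\Psi(\ell)$.\qed

Fix an erasing attribute $A$, a pair $j\ne k$ and a dyadic time $t$. Put
$$\Omega_t=\int_0^t\omega_{jk}(\bX_s)\,ds,\qquad\bar u_I=\int f_I\lambda_j,\qquad\bar v_I=\int g_I\lambda_k .$$
Let $\II_N$ be the set of dyadic intervals in $[0,t]$ of level $N\le n<2N$.

We call $\varphi=\prod_{i=1}^m\varphi_i$ a {\em $\gamma$-weight} if each $\varphi_i$ is a function of $(A,X_i)$ with values in $[0,1]$ and, for some constant $D$:
\begin{itemize}
\item $\int|\lambda_i|\le D$ on $\{\varphi_i>0\}$ for every $i$;
\item $\En_\gamma(\lambda_i)\le D$ on $\{\varphi_i>0\}$ for $i=j,k$.
\end{itemize}
By Lemma \ref{empty}, these restrictions on $\lambda_i$ are events of $\sigma(A,X_i)$. For a $\gamma$-weight, Lemma \ref{haar} and dominated convergence give
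\begin{equation}\label{eN}
e_N:=\E\sum_{I\in\II_N}(\varphi_j\bar u_I^2+\varphi_k\bar v_I^2)=o(N^\gamma).
\end{equation}

\begin{Lemma}[Area identity]\label{area}
For every $2$-weight $\varphi$,
$$\lim_{N\to\infty}\frac1N\,\E\Big[\varphi\sum_{I\in\II_N}\bar u_I\bar v_I\Big]=\frac18\,\E[\varphi\,\Omega_t].$$
\end{Lemma}

The proof is in Appendix B. It correlates $B_j$ and $B_k$ along the loops (\ref{loop}), leaving the law of each component unchanged. The fact that fast loops shift a stochastic integral by a multiple of the curl goes back to McShane (1972).

\subsection{Proof of Theorem \ref{lower}}

Let $H_\gamma=\{\En_\gamma(\lambda_j)+\En_\gamma(\lambda_k)<\infty\}$. By a monotone class argument, a bounded function of $(A,\bX)$ that is orthogonal to all $\gamma$-weights vanishes a.s. on $H_\gamma$.

(a) A $1$-weight is a $2$-weight, and for it the limit in Lemma \ref{area} is zero by (\ref{eN}). So $\Omega_t=0$ a.s. on $H_1$ for all dyadic $t$. The claim follows by continuity.

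(b) We may suppose $m\ge3$. Let $\varphi=\varphi_j\varphi_k\varphi_*$ be a $2$-weight, where $\varphi_*$ is the product of the other factors. Let $\varphi'_*$ be the indicator that $\int|\lambda_l|\le D'$ for all $l\notin\{j,k\}$. Both
$$\varphi_j\varphi_k\varphi_*\,\E[\varphi'_*|A]\qquad\mbox{and}\qquad\varphi_j\varphi_k\varphi'_*\,\E[\varphi_*|A]$$
are $2$-weights. Since $\bar u_I\bar v_I$ is a function of $(A,X_j,X_k)$, {\bf E2} shows that they give the same left side in Lemma \ref{area}. Equate the right sides and let $D'\to\infty$. With $\hat\Omega_t=\E[\Omega_t|A,X_j,X_k]$, we obtain
$$\E[\varphi\,\Omega_t]=\E\big[\varphi_j\varphi_k\,\E[\varphi_*|A]\,\Omega_t\big]=\E[\varphi\,\hat\Omega_t].$$
Hence $\Omega_t=\hat\Omega_t$ on $H_2$ for all dyadic $t$. The continuous process $U_t=1_{H_2}\,\omega_{jk}(\bX_t)$ is therefore a function of $(A,X_j,X_k)$.

Let $l\notin\{j,k\}$. The Brownian motion $B_l$ is independent of $A$ and is a function of $(A,X_l)$. By {\bf E2} it is independent of $(A,X_j,X_k)$. Given these variables, the sum of $\Delta_IU\,\Delta_IB_l$ over the $I\in\DD_n$ in $[0,t]$ is centred normal with variance at most $\max_I(\Delta_IU)^2$. So it tends to zero in probability. By It\^o's formula in $(\FF_t)$, it also tends to $1_{H_2}\int_0^t\partial_l\omega_{jk}(\bX_s)\,ds$. This integral thus vanishes on $H_2$ for all dyadic $t$, which proves (b).\qed

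\section{Implications for descriptive and mechanistic models}

{\bf Example: linear systems}. For $b(x)=Jx$, as in Appendix A of CG, the curl is constant. If $J$ is symmetric, the graph can be erased with a square integrable drift. Otherwise it can be erased with $\En_\gamma(\lambda)<\infty$ for any given $\gamma>1$, while every erasing attribute has $\En_1(\lambda)=\infty$ with probability one. This applies to
$$dX_{1t}=dW_{1t},\qquad dX_{2t}=X_{1t}\,dt+dW_{2t}.$$
There is no conflict with the randomisation theorem of CG (their Theorem 1), which requires $X_1$ to be independent of the attributes. An erasing attribute cannot be independent of $X_1$, since $X_1$ and $X_2$ are dependent.

\medskip
\noindent{\bf Example: effect modification}. Take $m=3$, $b_1=b_2=0$ and $b_3=\tanh(x_1)\tanh(x_2)$. This is a bounded analogue of a mass-action term. Here $\partial_2\omega_{13}>0$ everywhere, so every erasing attribute has $\En_2(\lambda)=\infty$ with probability one. Any $\gamma>2$ can be attained.

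\medskip
Every mechanistic model (\ref{sde}) satisfying {\bf H} thus has exactly the law of a random effects model in the class $\mathcal D$ whose graph is empty. Such an enlargement only removes edges, so faithfulness in the sense of CG does not exclude it.

A regularity condition on the larger system can exclude it. Let $m=2$, and suppose that {\bf E1} holds with $\int|\lambda|^2<\infty$ a.s. Given $A$, the law of $\bX$ then has a Girsanov density relative to $\mu$ (Liptser and Shiryaev, 2001, section 7.2). If the graph is empty this density factorises, so {\bf E2} holds, and $b$ is a gradient by Theorem \ref{main}. For a bivariate drift that is not a gradient, at least one influence therefore survives every such attribute.

\medskip
\noindent{\bf Remark}. Our attribute depends on $\gamma$ and encodes infinitely many variables. We make no claim about random effects that enter the drift through a smooth parametric form. Counting processes, which also belong to the class $\mathcal D$, are not treated here.

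\section{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Aalen, O. (1987) Dynamic modelling and causality. {\em Scand. Actuarial J.}, 177-190.

Bates, G.E. and Neyman, J. (1952) Contributions to the theory of accident proneness II: true or false contagion. {\em Univ. Calif. Publ. Statist.}, {\bf 1}, 255-275.

Beskos, A. and Roberts, G.O. (2005) Exact simulation of diffusions. {\em Ann. Appl. Probab.}, {\bf 15}, 2422-2444.

Boeken, P. and Mooij, J.M. (2026) Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

Commenges, D. and G\'egout-Petit, A. (2007) A general dynamical statistical model with possible causal interpretation. arXiv:0710.4396.

Didelez, V. (2008) Graphical models for marked point processes based on local independence. {\em J. Roy. Statist. Soc. B}, {\bf 70}, 245-264.

Edwards, R.G. and Sokal, A.D. (1988) Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. {\em Phys. Rev. D}, {\bf 38}, 2009-2012.

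F\"ollmer, H. (1985) An entropy approach to the time reversal of diffusion processes. {\em Lecture Notes in Control and Inform. Sci.}, {\bf 69}, 156-163.

Gebelein, H. (1941) Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\em Z. Angew. Math. Mech.}, {\bf 21}, 364-379.

Heckman, J.J. (1981) Heterogeneity and state dependence. In {\em Studies in Labor Markets}, S. Rosen (ed.), University of Chicago Press.

Jacod, J. (1985) Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov. {\em Lecture Notes in Math.}, {\bf 1118}, 15-35.

Jacod, J. and Shiryaev, A.N. (1987) {\em Limit Theorems for Stochastic Processes}. Springer, Berlin.

L\'eonard, C. (2012) Girsanov theory under a finite entropy condition. {\em S\'eminaire de Probabilit\'es XLIV}, 429-465.

Liptser, R.S. and Shiryaev, A.N. (2001) {\em Statistics of Random Processes I}, 2nd edn. Springer, Berlin.

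McShane, E.J. (1972) Stochastic differential equations and models of random processes. {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, {\bf 3}, 263-294.

Mogensen, S.W. and Hansen, N.R. (2020) Markov equivalence of marginalized local independence graphs. {\em Ann. Statist.}, {\bf 48}, 539-559.

Pennig, L., Mogensen, S.W. and Kilbertus, N. (2026) Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

Stricker, C. (1977) Quasimartingales, martingales locales, semimartingales et filtration naturelle. {\em Z. Wahrsch. Verw. Gebiete}, {\bf 39}, 55-63.

Sula, E. and Gastpar, M. (2019) On Wyner's common information in the Gaussian case. arXiv:1912.07083.

Suppes, P. and Zanotti, M. (1981) When are probabilistic explanations possible? {\em Synthese}, {\bf 48}, 191-199.

Wyner, A.D. (1975) The common information of two dependent random variables. {\em IEEE Trans. Inform. Theory}, {\bf 21}, 163-179.
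\par}

\section*{Appendix A: Proof of Lemma \ref{small}}

Write $z=(z_1,\ldots,z_m)$, where $z_j\in\R^3$ collects the coordinates of $Z_I$ that depend on $X_j$. Put $w_j=(1+|z_j|^2)^{r+3m}$. The function $G/\prod_jw_j$ and its derivatives up to order $6m$ have $L^1(\R^{3m})$ norm at most $C\kappa$. So its Fourier transform has $L^1$ norm at most $C\kappa$. Invert the transform and expand the cosine of a sum into products, absorbing signs in the phases. This gives
$$G(z)=\int\prod_jF_j(\theta,z_j)\,M(d\theta),\qquad|F_j|\le w_j,$$
with $M$ a positive measure of mass at most $C\kappa$.

We now turn the signed products into non-negative ones. For $y\in(0,\infty)^m$, let $i$ be the index of the largest coordinate and let $s_j=\mathrm{sign}(F_j)1_{\{y_j<|F_j|\}}$. Let $\sigma$ be uniform on the sign vectors with $\prod_j\sigma_j=1$. Define
$$u(\theta,y,\sigma;z)=(|s_i|+\sigma_is_i)\prod_{j\ne i}(1+\sigma_js_j).$$
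For fixed $(\theta,y,\sigma)$ this is a product of non-negative functions of $z_1,\ldots,z_m$. Its average over $\sigma$ is $|s_i|+\prod_js_j$. Integrating over $y$ and $\theta$ gives
\begin{equation}\label{total}
\int u\,dM\,dy\,d\sigma=G(z)+\frac1m\sum_j\int|F_j(\theta,z_j)|^m\,M(d\theta).
\end{equation}

The channel is the Poisson process of intensity $u\,dM\,dy\,d\sigma$. Its reference is the Poisson process of intensity $u_0\,dM\,dy\,d\sigma$, where $u_0=(1+\max_jy_j)^{-m-1}$; this intensity has mass at most $C\kappa$. The density is $\exp(\int u_0-\int u)$ times the product of $u/u_0$ over the points. By (\ref{total}) the channel cancels $G$.

Its cost is $\int\{u\log(u/u_0)-u+u_0\}$. We have $u\le2^m$, and $u=0$ unless $\max_jy_j<\max_jw_j$. So the cost is at most $C\kappa\max_jw_j^{m+1}$.\qed

\section*{Appendix B: Proof of Lemma \ref{area}}

Fix a real number $\theta$ and put $\rho=\theta/N$. Take $N$ so large that $|\rho|\le1/2$ and $t$ is a multiple of $2^{-N}$. By (\ref{eN}), $\rho^2e_N\to0$. Constants may depend on $\theta$ and $\varphi$.

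\medskip
\noindent{\em Step 1: correlating the noises.} For a path $x$ put $u_I=\int f_I\,dx_j$, $v_I=\int g_I\,dx_k$ and
$$q(x)=\sum_{I\in\II_N}\Big\{\frac{2\rho u_Iv_I-\rho^2(u_I^2+v_I^2)}{2(1-\rho^2)}-\frac12\log(1-\rho^2)\Big\}.$$
Under $\mu$ the $u_I$ and $v_I$ are independent standard normal variables. The probability $\nu=e^q\mu$ gives each pair $(u_I,v_I)$ the correlation $\rho$ and leaves the orthogonal Gaussian coordinates unchanged. Under $\nu$, each component is still a Brownian motion, and the increments over $\DD_N$ have the same joint law as under $\mu$.

Let $P^\rho=e^{q(B)}P$, with expectation $\E^\rho$. Under $P$, $B$ is independent of $A$, and the pairs $(B_i,X_i)$ are independent given $A$. So $P^\rho$ can be described as follows. Draw $A$, draw $B$ independently from $\nu$, and then draw each $X_i$ independently from its $P$-law given $(A,B_i)$. We use four properties.

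\begin{itemize}
\item[{\bf P1}] Each $(A,B_i,X_i)$ has the same law under $P^\rho$ as under $P$. So the usual moment bounds for $\bX$, $B$ and their increments hold under $P^\rho$, uniformly in $N$.
\item[{\bf P2}] If $U_i$ is a function of $(A,X_i)$, and $|U_i|\le1$ for $i\notin\{j,k\}$, then
$$\Big|\E^\rho\prod_iU_i-\E\prod_iU_i\Big|\le|\rho|\,(\E U_j^2\;\E U_k^2)^{1/2}.$$
To see this, condition on $A$ and replace $U_i$ by $\E[U_i|A,B_i]$. Under $\nu$ the other components are independent of $(B_j,B_k)$. Functions of $B_j$ and of $B_k$ have correlation at most $|\rho|$, by Hermite expansion (Gebelein, 1941).
\item[{\bf P3}] Under $P^\rho$ the variables $(v_I-\rho u_I)(B)$ are independent $N(0,1-\rho^2)$, and are independent of $(A,X_j)$. The same holds for the $(u_I-\rho v_I)(B)$ and $(A,X_k)$.
\item[{\bf P4}] Under $P^\rho$, the increments of $B$ within $K=[s,s+h_N)\in\DD_N$ are independent of $\FF_s$. Indeed $e^{q(B)}$ is a product over $K\in\DD_N$ of functions of these increments, each of mean one.
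\end{itemize}

Define $\Gamma=q(\bX)-q(B)-(\Phi-L_N)$, where $\Phi$ and $L_N$ are evaluated on $\bX$. Since $L_N$ depends only on the increments over $\DD_N$,
$$\E^\rho e^\Gamma=\E\,e^{q(\bX)+L_N-\Phi}=\int e^{L_N}d\nu=\int e^{L_N}d\mu=1 .$$
As $\varphi\Gamma\le e^\Gamma$, we obtain
\begin{equation}\label{one}
\E^\rho[\varphi\,\Gamma]\le1 .
\end{equation}

\medskip
\noindent{\em Step 2: the quadratic part.} With $u_I$ and $v_I$ evaluated on $B$,
$$q(\bX)-q(B)=\frac\rho{1-\rho^2}\sum_{I\in\II_N}\Big\{(v_I-\rho u_I)\bar u_I+(u_I-\rho v_I)\bar v_I+\bar u_I\bar v_I-\frac\rho2(\bar u_I^2+\bar v_I^2)\Big\}.$$
Multiply by $\varphi$. By {\bf P1} and {\bf P3}, the first two terms contribute at most $C|\rho|e_N^{1/2}$ in $L^1(P^\rho)$, and the last at most $C\rho^2e_N$. In the third, {\bf P2} lets us replace $\E^\rho$ by $\E$ with an error of at most $C\rho^2e_N$. Replacing $\rho/(1-\rho^2)$ by $\rho$ costs no more. Hence
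\begin{equation}\label{two}
\E^\rho[\varphi\{q(\bX)-q(B)\}]=\frac\theta N\,\E\Big[\varphi\sum_{I\in\II_N}\bar u_I\bar v_I\Big]+o(1).
\end{equation}

\medskip
\noindent{\em Step 3: the finest scales of the likelihood.} The relative entropy of $P^\rho$ with respect to $P$ is $-\frac12|\II_N|\log(1-\rho^2)\le4^N$. The same bound holds for the laws of $\bX$. By Girsanov's theorem under finite entropy (F\"ollmer, 1985; L\'eonard, 2012), we can write under $P^\rho$
$$d\bX_s=\{b(\bX_s)+y_s\}\,ds+dW'_s,\qquad\E^\rho\int_0^1|y_s|^2ds\le2\cdot4^N,$$
where $W'$ is an $(\X_s)$-Brownian motion. Let $\epsilon_s=b(\bX_s)-b(\bX_{s'})$, where $s'$ is the left end point of the interval of $\DD_{4N}$ containing $s$. Then
$$\Phi-L_{4N}=\int\langle\epsilon_s,\,y_s\,ds+dW'_s\rangle+\frac12\int|\epsilon_s|^2ds .$$
By {\bf P1} and {\bf H}, $\E^\rho\int|\epsilon_s|^2ds\le C2^{-4N}$. Thus $\E^\rho|\Phi-L_{4N}|\le C2^{-N}$.

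\medskip
\noindent{\em Step 4: the intermediate scales.} By Taylor's formula and {\bf P1}, in $L^1(P^\rho)$,
$$L_{n+1}-L_n=\sum_{I\in\DD_n}\langle J(\bX_s)\Delta_{I^-}\bX,\Delta_{I^+}\bX\rangle+O(h_n^{1/2}).$$
For $N\le n<4N$, replace $J(\bX_s)$ by its value $J_K$ at the left end point of the interval $K\in\DD_N$ that contains $I$. This costs $O(h_N^{1/2})$ per level. Any two intervals of $\DD_{4N}$ in $K$ lie in opposite halves of exactly one $I$. Therefore
$$L_{4N}-L_N=\sum_{K\in\DD_N}\sum_{I'<I''}\langle J_K\Delta_{I'}\bX,\Delta_{I''}\bX\rangle+O(N2^{-N/2}),$$
where the inner sum is over intervals of $\DD_{4N}$ in $K$, with $I'$ to the left of $I''$.

Now replace the increments of $\bX$ by those of $B$. The total error is at most $C\int|\lambda|$ times the largest oscillation of $\bX$ or $B$ on an interval of $\DD_N$. After multiplication by $\varphi$ it tends to zero in $L^1(P^\rho)$.

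For $I'\ne I''$, the only non-zero covariances between increments of $B$ under $\nu$ are
$$\mathrm{cov}(\Delta_{I'}B_j,\Delta_{I''}B_k)=\rho\sum_{I\in\II_N}\int_{I'}f_I\int_{I''}g_I .$$
The functions $f_I$ and $g_I$ are constant on the intervals of $\DD_{4N}$. By (\ref{loop}), the sum of $\int_{I'}f_I\int_{I''}g_I$ is $|I|/8$ over $I'<I''$ and $-|I|/8$ over $I'>I''$.

Let $K=[s,s+h_N)$. If $K\subset[0,t]$, the intervals of $\II_N$ in $K$ have total length $Nh_N$. By {\bf P4}, the inner sum for $K$ then has conditional mean $\theta h_N\omega_{jk}(\bX_s)/8$ given $\FF_s$. For the other $K$ this mean is zero. The conditional variance is at most $Ch_N^2$. Indeed the sum is a quadratic form, with Hilbert-Schmidt norm $O(h_N)$, in the standardised increments, whose covariance matrix has norm at most $3/2$. The centred sums are martingale differences, so their total is $O(h_N^{1/2})$ in $L^2(P^\rho)$. Together with Step 3, this gives
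$$\E^\rho\big[\varphi\,|\Phi-L_N-\theta\,\Omega_t/8|\big]\to0 .$$

The laws of $\bX$ under the measures $\varphi P^\rho$ are tight by {\bf P1}. By {\bf P2} they converge, on products of bounded functions of the components, to the law under $\varphi P$. So they converge weakly. Since $\Omega_t$ is a bounded continuous function of the path,
\begin{equation}\label{three}
\E^\rho[\varphi\,(\Phi-L_N)]=\frac\theta8\,\E[\varphi\,\Omega_t]+o(1).
\end{equation}

\medskip
\noindent{\em Step 5: conclusion.} By (\ref{one}), (\ref{two}) and (\ref{three}),
$$\limsup_{N\to\infty}\ \theta\,\Big\{\frac1N\E\Big[\varphi\sum_{I\in\II_N}\bar u_I\bar v_I\Big]-\frac18\E[\varphi\,\Omega_t]\Big\}\le1 .$$
The expression in braces does not depend on $\theta$. Letting $\theta\to+\infty$ and $\theta\to-\infty$ shows that it tends to zero.\qed

\end{document}
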